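\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pool}{\operatorname{pool}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\medskip\noindent{\em Proof.} }
\newcommand{\proofend}{\hfill $\Box$\medskip\medskip}

\title{\LARGE \bf
Learning-Without-Recall Beyond Gaussian Noise:\\
Truthful Consensus versus Universal Dynamics
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the Learning-Without-Recall model of Wang and Chazelle when the state of the world is a vector and the noise need not be Gaussian. Memoryless agents start from Gaussian priors, exchange noisy samples of their beliefs, and apply Bayes' rule. We assume that the noise is symmetric and that the Hessian of its negative log-density is bounded and uniformly positive definite. For an open dense set of such noise laws, in every dimension at least two, we show that the model is universal. Given a continuous inward-pointing vector field on a ball, there is a fixed directed network in which everyone hears the truth at every step and yet, with positive probability, the beliefs of designated agents follow the field forever, on a logarithmic clock and up to an arbitrarily small perturbation. We also determine exactly which noise laws in the class guarantee truthful consensus on all dynamic networks with bounded gaps between signals from the truth: those whose normalized mean score preserves a complete flag of subspaces. For them, convergence is polynomial. In the plane, every noise law in the class either guarantees truthful consensus or is universal.
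\end{abstract}

\bigskip

\section{Introduction}

A person who hears an opinion rarely knows where it came from, and may well count it as fresh evidence. The {\em Bayesian-Without-Recall} model of Rahimian and Jadbabaie~\cite{RJ} describes agents of this kind: they apply Bayes' rule to their current belief and to what they have just heard, and ignore how either was produced. Can regular contact with the facts protect such a society from its own echoes? If it cannot, how badly can things go wrong?

Wang and Chazelle~\cite{WC} answered the first question for a scalar state observed in Gaussian noise; see also~\cite{CW}. If every agent hears the truth at bounded intervals, then all beliefs converge to it at a polynomial rate, however the network changes. Listening to many peers may delay learning but cannot prevent it. The Gaussian assumption turns Bayes' rule into linear averaging, as in DeGroot's model~\cite{DeGroot}, and it is natural to regard it as a convenience. Any smooth, symmetric, strongly log-concave noise gives unimodal beliefs that concentrate at the usual rate, and one would expect the same theorem to hold for it.

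We show that this expectation is correct in dimension one and generically false in every higher dimension. Our main result is that, for an open dense set of noise laws in this class, the model is {\em universal}. Any continuous vector field that points inward on the boundary of a ball can be programmed into a fixed network in which all agents hear the truth at all times. With positive probability, the beliefs of designated agents then follow the field forever, up to a perturbation as small as we please. They can be held near any false state, or made to circle the truth without ever approaching it. The agents all use the same rule and know the noise law exactly. The program lies entirely in the choice of who listens to whom, and the noise may be arbitrarily close to Gaussian.

Our second result locates the exact boundary of the theorem of~\cite{WC} within the same class of noise laws. Truthful consensus is guaranteed on all networks if and only if the mean score of the noise, normalized by the Fisher information, preserves a complete flag of subspaces. In the plane, the two results form a dichotomy: either every network learns, or the model is universal.

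The reason is geometric. With non-Gaussian noise, the best compromise between several opinions can lie outside their convex hull, so a large group can sustain a false configuration. This alone is not enough, since noise would dislodge an unstable configuration. The main work is to create stability. A compromise responds to its inputs through matrix weights, and we show that, when the flag is absent, positive combinations and products of these weights approximate {\em every} matrix on a suitable subspace, including $-I$. Agents who only ever move toward their neighbors can thus implement negative feedback. The argument is nonconstructive: the networks are directed, depend on the noise law, and come with no bound on their size.

\medskip
\noindent
\textbf{Further background.} \
Since Berk~\cite{Berk}, it has been known that a misspecified Bayesian concentrates on the parameter that best fits her data. When her own actions generate the data, her beliefs can cycle~\cite{Nyarko,EPY}, and misspecified social learning can fail in several ways~\cite{BH}. Agents without recall can also mislearn on finite state spaces~\cite{RJ}. By contrast, fully rational agents who exchange posterior samples reach agreement~\cite{DMS}.

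The same feedback loop appears when generative models are trained on generated data. Barzilai and Shamir~\cite{BS} prove consistency for a single smooth model with large samples, and give counterexamples that violate smoothness. Hardt~\cite{Hardt} shows that a weak signal from the truth prevails under suitably regularized affine retraining. Closest to our setting, Wei, Zhang, and Zhang~\cite{WZZ} give sufficient conditions for the local stability of a given fixed point of networked retraining. For a location family, their update is the pooling map used below. We know of no earlier characterization of the noise laws that are safe on all networks, nor of a universality theorem for this model.

That non-Euclidean centers can leave the convex hull is a classical fact of location theory~\cite{Durier}. It takes us outside the convergence theory of Moreau~\cite{Moreau}. Our universality theorem is in the spirit of Smale's theorem on competing species~\cite{Smale}, and its proof uses the approximation theorem for neural networks~\cite{LLPS}. The logarithmic clock and the passage from attractors to events of positive probability are standard ideas from stochastic approximation~\cite{Benaim}.

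\medskip
\noindent
\textbf{Organization.} \
Section~\ref{sec:model} defines the model and states the theorems. Section~\ref{sec:mode} reduces the beliefs to a nonlinear averaging process and proves convergence when a flag exists. Section~\ref{sec:circuits} shows what that process can compute otherwise, and Section~\ref{sec:false} builds the networks. Genericity is proved in Section~\ref{sec:generic}.

\bigskip

\section{Preliminaries}\label{sec:model}

\subsection{The Model}

The state space is $\R^k$. The agents are $1,\ldots,n$, and an additional agent $0$ holds the truth, which we place at the origin. The belief of agent $i>0$ at time $t$ is a density $\mu_{t,i}$ on $\R^k$. The priors $\mu_{0,i}$ are arbitrary nondegenerate Gaussians.

Communication follows a prescribed sequence $(G_t)_{t\ge0}$ of directed graphs without loops or multiple edges. We write $N_t(i)$ for the set of agents to whom $i$ listens at time $t$, and $d$ for the maximum size of these sets. The network is {\em fixed} if $G_t$ does not depend on $t$. We always make the following assumption, taken from~\cite{WC}.

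\medskip
\noindent
{\em Truth-hearing assumption}: For some $\kappa\ge1$, each agent listens to agent $0$ at least once in any $\kappa$ consecutive steps.

\subsection{Signals and Belief Updates}

At time $t$, agent $j$ draws $\theta_{t,j}\sim\mu_{t,j}$, with $\theta_{t,0}=0$, and announces $a_{t,j}=\theta_{t,j}+\eps_{t,j}$. Given the past, all these draws and noise terms are independent, and each $\eps_{t,j}$ has density $f\propto e^{-V}$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\mu_{t+1,i}(\theta)\propto\mu_{t,i}(\theta)\prod_{j\in N_t(i)}f(a_{t,j}-\theta).
\end{equation}
We call the noise {\em admissible} if $V$ is even, of class $C^2$, and satisfies $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $0<\alpha\le\beta$. Only admissible noise is considered in this paper.

Every belief is strongly log-concave and so has a unique mode $x_{t,i}$. We show in~\eqref{eq:conc} that it concentrates around that mode. The system reaches {\em truthful consensus} if $\int|\theta|^2\mu_{t,i}(\theta)\,d\theta\to0$ for all $i$.

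\subsection{The Mean Score}

Let $K(x)=\E[V(x+\eps)-V(\eps)]$ be the Kullback--Leibler divergence between the noise and its translate, and put
$$
g(x)=\nabla K(x)=\E\,\nabla V(x+\eps),\qquad H(x)=\nabla^2K(x).
$$
The {\em mean score} $g$ is an odd homeomorphism of $\R^k$. Its derivative $H=\nabla^2V*f$ is even, lies between $\alpha I$ and $\beta I$, and has the bounded continuous derivative $\nabla^2V*\nabla f$. The matrix $H(0)$ is the Fisher information. We choose linear coordinates in which $H(0)=I$, and measure $\alpha,\beta$ in them. Such coordinates are unique up to an orthogonal map.

A subspace $W$ is {\em invariant} if $g(W)\subseteq W$. We say that the noise is
\begin{itemize}
\item {\em triangular} if there is a complete flag of invariant subspaces $W_1\subset\dots\subset W_k$, where $\dim W_l=l$;
\item {\em twisted} if $k\ge2$ and, for every $e\neq0$, the curve $\{g(se):s\in\R\}$ spans $\R^k$.
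\end{itemize}
Scalar noise is triangular. So are elliptical noise (in particular, Gaussian noise) and noise with independent coordinates. In the plane, every noise is of exactly one of the two kinds: if $g$ maps the line $\R e$ into a line, that line is $\R e$ itself because $H(0)=I$.

\subsection{Our Results}

\begin{theorem}\label{thm:universal}
Let the noise be admissible and twisted. Let $\Omega$ be a closed ball centered at the origin of $(\R^k)^p$, and let $F:\Omega\to(\R^k)^p$ be continuous, with $\ip{F(\xi)}{\xi}<0$ on the boundary. For any $\xi^*\in\Omega$ and $\eta>0$, there are $\tau>0$ and a fixed network, in which every agent listens to the truth, with the following property. For any Gaussian priors and any large enough $T$, with positive probability there are points $\xi_T=\xi^*,\xi_{T+1},\ldots$ of $\Omega$ such that, for all $t\ge T$,
\begin{equation}\label{eq:euler}
\begin{split}
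&|(x_{t,1},\ldots,x_{t,p})-\xi_t|\le\eta,\\
&\xi_{t+1}=\xi_t+\frac{\tau}{t+1}\bigl(F(\xi_t)+e_t\bigr),\qquad|e_t|\le\eta.
\end{split}
\end{equation}
\end{theorem}

\medskip
Thus the beliefs track a perturbed Euler scheme for $\dot\xi=F(\xi)$, in time $\tau\log(t/T)$. With $p=1$ and $F(\xi)=\xi^*-\xi$, agent $1$ becomes ever more certain that the state is near a point $\xi^*$ of our choosing. If $F$ has an attracting cycle through $\xi^*$ and $\eta$ is small, her belief never converges.

\medskip
\begin{theorem}\label{thm:generic}
For $k\ge2$, the twisted noise laws form an open dense subset of the admissible ones, for the distance $\sup_z\|\nabla^2V(z)-\nabla^2V'(z)\|$.
\end{theorem}

\medskip
\begin{theorem}\label{thm:criterion}
Let the noise be admissible.

(i) If it is triangular then, under the truth-hearing assumption and for any Gaussian priors, truthful consensus is reached almost surely. Moreover, $|x_{t,i}|=O(t^{-\omega})$ almost surely, where $\omega>0$ depends only on $\beta/\alpha$, $\kappa$, and $d$.

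(ii) If it is not triangular then, for any $r>0$, there is a fixed network, in which every agent listens to the truth, such that $\mathbb{P}[\,\liminf_t|x_{t,1}|\ge r\,]>0$ for all Gaussian priors.
\end{theorem}

\subsection{Useful Facts about Pooling}

The {\em pool} of points $y_j$ with probability weights $w_j$, written $\pool_w(y)$, is the minimizer of $\sum_jw_jK(y_j-x)$ over $x$. Equivalently, it is the unique solution of $\sum_jw_j\,g(y_j-x)=0$. Strong convexity gives, for any $x$,
\begin{equation}\label{eq:residual}
|x-\pool_w(y)|\le\frac1\alpha\Bigl|\sum_jw_j\,g(y_j-x)\Bigr|,
\end{equation}
and therefore
\begin{equation}\label{eq:lip}
|\pool_w(y)-\pool_w(y')|\le\frac\beta\alpha\sum_jw_j|y_j-y'_j|.
\end{equation}
For bounded points,~\eqref{eq:residual} also shows that the pool is Lipschitz in $w$ for the $\ell^1$ norm, and that
\begin{equation}\label{eq:small}
\pool_{1-\tau,\tau}(0,y)=\tau g(y)+O(\tau^2).
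\end{equation}
Pooling commutes with translations. It preserves any invariant subspace, since the minimizer over that subspace is a critical point. Because $g$ is odd, the pool of two points with equal weights is their midpoint. Hence {\em a closed set that is closed under pooling is convex}.

By the implicit function theorem, the pool $x$ is a $C^2$ function of the points, and
\begin{equation}\label{eq:deriv}
\sum_jw_jH(y_j-x)(dy_j-dx)=0.
\end{equation}
One case is especially useful. For $c>0$, the {\em triple gate} pools $y$, $y+\delta$, $y-\delta$ with weights proportional to $1$, $c/2$, $c/2$. Its value is $y$, and its three partial derivatives are
\begin{equation}\label{eq:triple}
R,\ \ \frac{I-R}2,\ \ \frac{I-R}2,\qquad R=R_{c,\delta}:=(I+cH(\delta))^{-1}.
\end{equation}

Finally, given a sequence $(z_s)$, put $\bar z_0=z_0$ and $\bar z_t=\frac1t\sum_{s<t}z_s$, so that
\begin{equation}\label{eq:cesaro}
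\bar z_{t+1}=\bar z_t+\frac{z_t-\bar z_t}{t+1}.
\end{equation}
If $|z_s-\bar z_s|\le\rho$ for all $s<t$, then $|\bar z_s-\bar z_t|\le\rho(1+\log\frac t{s+1})$. Since $\log^2$ is integrable on $(0,1)$, it follows that
\begin{equation}\label{eq:slow}
\frac1t\sum_{s<t}\bigl(|\bar z_s-\bar z_t|^2+|z_s-\bar z_t|^2\bigr)=O(\rho^2).
\end{equation}

\bigskip

\section{The Mode Process Dynamics}\label{sec:mode}

We first show that the mode of an agent is close to the pool of all the modes she has listened to. We need this in a slightly more general form. To {\em prime} the system until time $T_0$ is to replace the samples $\theta_{s,j}$, for $s<T_0$ and $j>0$, by fixed points $Z_j$. The noise and the update~\eqref{eq:bayes} are unchanged. Put $y_{s,j}=Z_j$ for $s<T_0$, $y_{s,j}=x_{s,j}$ for $s\ge T_0$, and $y_{s,0}=0$. The original system is the case $T_0=0$.

For $t\ge\kappa$, let $\hat x_{t,i}$ be the pool, with equal weights, of the points $y_{s,j}$ for $s<t$ and $j\in N_s(i)$. In this section, $\sum_{s,j}$ ranges over these pairs.

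\medskip
\begin{lemma}\label{lem:track}
Fix the graphs and the priors. Let $\mathcal E_T$ be the event that
$$
|x_{t,i}-\hat x_{t,i}|\le t^{-1/4}(1+|\hat x_{t,i}|)
$$
for all $i>0$ and $t\ge T$. Then $\mathbb P[\mathcal E_T]\to1$ as $T\to\infty$, uniformly over all primings.
\end{lemma}

\pf
Let $U=-\log\mu_{t,i}$. By the truth-hearing assumption, $\nabla^2U\succeq c(t+1)I$ for a constant $c>0$. Integration by parts gives $\int\ip{\nabla U(\theta)}{\theta-x_{t,i}}\mu_{t,i}(\theta)\,d\theta=k$, so
\begin{equation}\label{eq:conc}
\int|\theta-x_{t,i}|^2\mu_{t,i}(\theta)\,d\theta\le\frac{k}{c(t+1)}.
\end{equation}
Hence $\Theta:=\sum_{s\ge0}\sum_{j=1}^n(s+1)^{-2/3}|\theta_{s,j}-y_{s,j}|$ has bounded expectation, and $\sum_{s,j}|\theta_{s,j}-y_{s,j}|\le\Theta t^{2/3}$.

For each $\theta$, the sum
$$
Y_t(\theta)=\sum_{s,j}\bigl[\nabla V(y_{s,j}+\eps_{s,j}-\theta)-g(y_{s,j}-\theta)\bigr]
$$
is a martingale in $t$. Each summand is $2\beta$-Lipschitz in $\theta$ and is bounded by $\beta(|\eps_{s,j}|+\E|\eps|)$, which has moments of all orders. Burkholder's inequality gives $\E|Y_t(\theta)|^m=O(t^{m/2})$ for each $m\ge2$, so $\mathbb P[|Y_t(\theta)|>t^{2/3}]=O(t^{-m/6})$. We apply this, with $m$ large, on a $(1/t)$-net of the ball $|\theta|\le t$, which has $O(t^{2k})$ points. Outside the ball, we use the bound $\sup_\theta|Y_t(\theta)|\le t^{3/2}$, which fails with probability $O(t^{-2})$ by Markov's inequality for the fourth moment. Thus, with probability $1-O(1/T)$, we have $|Y_t(\theta)|\le Ct^{2/3}(1+|\theta|)$ for all $\theta$ and all $t\ge T$.

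Now $-\nabla U(\theta)=\sum_{s,j}\nabla V(a_{s,j}-\theta)+O(1+|\theta|)$, and $\sum_{s,j}g(y_{s,j}-\hat x_{t,i})=0$. On the event above, therefore,
$$
|\nabla U(\hat x_{t,i})|\le C'(1+\Theta)\,t^{2/3}(1+|\hat x_{t,i}|).
$$
Dividing by $c(t+1)$ bounds $|x_{t,i}-\hat x_{t,i}|$. This gives the claim when $C'(1+\Theta)\le cT^{1/12}$, an event whose probability tends to $1$. No constant depends on the priming.
\proofend

The next inequality measures the pull of the truth. Running averages with far less uniform weights are studied in~\cite{LM}. Put $q=\alpha/(2\beta\kappa d)$, and choose $0<\omega<1/4$ such that $2^\omega/(1-\omega)\le1+q^2/2$.

\medskip
\begin{lemma}\label{lem:average}
For $t\ge\kappa$ and any numbers $\lambda_{s,j}\in[\alpha,\beta]$,
$$
\frac{\sum_{s,j:\,j\ne0}\lambda_{s,j}(s+1)^{-\omega}}{\sum_{s,j}\lambda_{s,j}}\le\Bigl(1-\frac q2\Bigr)(t+1)^{-\omega}.
$$
\end{lemma}

\pf
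There are at most $dt$ pairs, and at least $t/(2\kappa)$ of them have $j=0$. After normalization, the truth thus has total weight at least $q$, and each time $s$ has weight at most $1/(qt)$. The numbers $((t+1)/(s+1))^\omega-1$, for $s<t$, are nonnegative and have mean at most $2^\omega/(1-\omega)-1\le q^2/2$. So the left side, multiplied by $(t+1)^\omega$, is at most $1-q+q/2$.
\proofend

\noindent{\em Proof of Theorem~\ref{thm:criterion}(i).}
Use orthonormal coordinates $x^1,\ldots,x^k$ whose first $l$ axes span $W_l$. The component $g^l$ vanishes on $W_{l-1}$, where $W_0=\{0\}$. Hence, for each $x$, there is $\lambda\in[\alpha,\beta]$ such that
\begin{equation}\label{eq:tri}
|g^l(x)-\lambda x^l|\le\beta\sum_{l'>l}|x^{l'}|.
\end{equation}
Let $\Lambda=16\beta/(\alpha q)$, $b\ge1$, and $b_l(t)=b\Lambda^{k-l}(t+1)^{-\omega}$. Suppose that $|x^l_{s,j}|\le b_l(s)$ for all $j$, $l$, and $s<t$. We claim that $|\hat x^l_{t,i}|\le(1-q/4)b_l(t)$, by downward induction on $l$. Indeed, inserting~\eqref{eq:tri} in the equation of the pool and using Lemma~\ref{lem:average}, we find that
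$$
|\hat x^l_{t,i}|\le\Bigl(1-\frac q2\Bigr)b_l(t)+\frac\beta\alpha\sum_{l'>l}2b_{l'}(t),
$$
and the last term is at most $4\beta b_l(t)/(\alpha\Lambda)=qb_l(t)/4$.

On $\mathcal E_T$, for $t\ge T$, we have $|x_{t,i}-\hat x_{t,i}|\le b(1+k\Lambda^k)t^{-1/4}$. This is at most $qb_k(t)/4$ if $T$ exceeds a constant that does not depend on $b$. In that case $|x^l_{t,i}|\le b_l(t)$. Almost surely, $\mathcal E_T$ holds for some such $T$. We then take $b$ large enough to cover the times before $T$, and induction on $t$ gives the rate. Truthful consensus follows from~\eqref{eq:conc}.
\proofend

\section{What Pooling Can Compute}\label{sec:circuits}

In this section and the next, the noise is not triangular.

\subsection{An Irreducible Subspace}

Call an invariant subspace $E$ {\em attracting} if $E^\perp$ has an orthonormal basis of common eigenvectors of the matrices $H(x)$, $x\in E$. The whole space is trivially attracting. Among the attracting subspaces that have no complete flag of invariant subspaces, we fix one, $E$, of least dimension. Then $\dim E\ge2$, and $H(x)$ preserves $E$ for $x\in E$. For the rest of this section, $g$ and $H$ are restricted to $E$.

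\medskip
\begin{lemma}\label{lem:E}
(a) No hyperplane of $E$ is invariant. (b) The matrices $H(x)$ generate the algebra $\End(E)$. (c) Every invertible linear map of $E$ that commutes with $g$ is orthogonal.
\end{lemma}

\pf
(a) Let $W$ be an invariant hyperplane, with normal $u\in E$. For $x\in W$, the symmetric matrix $H(x)$ preserves $W$, so $u$ is an eigenvector. Thus $W$ is attracting. By minimality it has a complete invariant flag, and then so does $E$, a contradiction. Note that (a) rules out $H\equiv I$.

(b) Suppose that all the $H(x)$ preserve a proper nonzero subspace $W$, and hence its orthogonal complement $W'$ in $E$. Then $H$ is block diagonal, so $W$ and $W'$ are invariant and $g(w+w')=g(w)+g(w')$. In particular, $H(w)$ is the identity on $W'$ for $w\in W$. So $W$ is attracting, and likewise $W'$. Their flags combine into a flag of $E$, a contradiction.

Consider now the matrices that commute with every $H(x)$. This set is closed under transposition. Its symmetric elements are scalar, since their eigenspaces are preserved by every $H(x)$. A nonzero skew element $J$ could therefore be scaled so that $J^2=-I$. Then $g$ would be holomorphic for the complex structure $J$, with bounded derivative, and Liouville's theorem would give $H\equiv I$. So the commutant consists of the scalars. The algebra generated by the $H(x)$ contains $I$ and is closed under transposition, hence equals its double commutant $\End(E)$.

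(c) If $S$ commutes with $g$, then $H(Sx)=SH(x)S^{-1}$. This matrix is symmetric, so $S^TS$ commutes with every $H(x)$ and is scalar. If the scalar were not $1$, we could replace $S$ by its inverse if necessary to get $S^lx\to0$. As $H(S^lx)$ has the same spectrum as $H(x)$, we would again have $H\equiv I$.
\proofend

The maps in (c) form a compact group. Let $\mathcal G$ be its identity component. Differentiating $g(e^{sA}x)=e^{sA}g(x)$, and conversely solving the resulting linear equation, shows that its Lie algebra is
$$
\mathfrak g=\{A:\ H(x)Ax=Ag(x)\text{ for all }x\in E\}.
$$
For twisted noise, $E=\R^k$, since no smaller nonzero subspace is invariant. Moreover $\mathcal G=\{I\}$ in that case. Indeed, $\mathcal G$ preserves $K$, so $\ip{g(se)}{Ae}=0$ for all $s$, $e$, and $A\in\mathfrak g$, which forces $A=0$.

\subsection{Positive Weights Produce Negative Gains}

\begin{lemma}\label{lem:cone}
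Let $\Gamma$ be a closed convex cone in $E$, or in a space of linear or continuous $E$-valued maps. If $\Gamma$ is preserved by left multiplication by $R_{c,\delta}$ and by $I-R_{c,\delta}$, for all $c>0$ and $\delta\in E$, then it is preserved by every matrix in $\End(E)$. In particular, it is a linear subspace.
\end{lemma}

\pf
The matrices that map $\Gamma$ into itself form a closed convex cone $\mathcal S$, which contains $I$ and is closed under products. Fix $\delta$ and write $H=H(\delta)$. Then $\mathcal S$ contains $H=\lim_{c\to0}(I-R_{c,\delta})/c$, and hence both $I+cH$ and its inverse.

Let $\lambda_1,\ldots,\lambda_r$ be the distinct eigenvalues of $H$, with spectral projections $P_1,\ldots,P_r$. The vectors $v\in\R^r$ for which both matrices $\sum_le^{\pm v_l}P_l$ lie in $\mathcal S$ form an additive group. It contains the curve $c\mapsto(\log(1+c\lambda_l))_l$. The tangents to this curve span $\R^r$, because the functions $\lambda_l/(1+c\lambda_l)$ have distinct poles. Sums of $r$ points of the curve thus cover an open set, and the group is all of $\R^r$. Taking limits, we get $P_l\in\mathcal S$ and $I-P_l\in\mathcal S$.

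By Lemma~\ref{lem:E}(b), two of the projections obtained as $\delta$ varies, say $P$ and $P'$, do not commute. As they are symmetric, $N=PP'(I-P)$ is nonzero. Both $N$ and
$$
-N=P(I-P')(I-P)
$$
belong to $\mathcal S$. So $\mathcal S\cap(-\mathcal S)$ is a nonzero linear space, closed under multiplication by the $H(x)$ on either side. By Lemma~\ref{lem:E}(b), it is a two-sided ideal of the simple algebra $\End(E)$, and hence all of it.
\proofend

\subsection{Circuits}

A {\em circuit} is a map $E^m\to E$ obtained from the $m$ coordinate projections and the constant $0$ by finitely many pooling operations, called {\em gates}. Circuits are Lipschitz, of class $C^2$, and commute with $\mathcal G$, which acts coordinatewise on $E^m$.

\medskip
\begin{lemma}\label{lem:escape}
There is $r_0>0$ such that, if the convex hull of the coordinates of $X\in E^m$ contains the ball $|x|\le r_0$ of $E$, then the values of the circuits at $X$ are dense in $E$.
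\end{lemma}

\pf
Let $u\in E$ be a unit vector. By Lemma~\ref{lem:E}(a) and oddness, some $\delta\in E$ orthogonal to $u$ has $\ip u{g(\delta)}>0$. By~\eqref{eq:small}, some pool $\pi$ of $0$ and $\delta$ satisfies $\ip u\pi>\max\{0,\ip u\delta\}$. This inequality persists for nearby $u$. By compactness, there are $c>0$ and finitely many pairs $(\delta,\pi)$ such that, for every unit $u$, one of them satisfies
$$
\ip u\pi\ge\max\{0,\ip u\delta\}+2c.
$$
The closure of the set of values is closed under pooling and convex. Suppose that it contains the ball of radius $r$. Given $u$ and its pair, let $x=(r-c-\max\{0,\ip u\delta\})u$. If $r\ge r_0$, with $r_0$ large, both $x$ and $x+\delta$ have squared norm at most $(r-c)^2+|\delta|^2\le r^2$. So the closure contains $x+\pi$, and $\ip u{x+\pi}\ge r+c$. As this holds for every $u$, the closure contains the ball of radius $r+c$. Now repeat.
\proofend

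Fix such an $X$. The next lemma is the key to stability. It says that the derivative of a circuit can be prescribed along with its value, subject only to the constraint imposed by symmetry.

\medskip
\begin{lemma}\label{lem:jet}
Let $\mathcal R$ be the closure of the set of pairs $(\phi(X),D\phi(X))$, over all circuits $\phi$. Then $\mathcal R$ contains every pair $(x,L)$, with $x\in E$ and $L:E^m\to E$ linear, such that $L(AX)=Ax$ for all $A\in\mathfrak g$.
\end{lemma}

\pf
The set $\mathcal R$ is closed under pooling, with derivatives combined by~\eqref{eq:deriv}. It is convex, since the average of two circuits is a circuit. Its projection to $E$ is convex and dense, hence all of $E$. The fibers $\mathcal R_x=\{L:(x,L)\in\mathcal R\}$ are therefore nonempty parallel sections of a closed convex set, and so they have a common recession cone $\Gamma$. The triple gate~\eqref{eq:triple} gives
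\begin{equation}\label{eq:fiber}
R\,\mathcal R_x+(I-R)\,\tfrac12(\mathcal R_{x+\delta}+\mathcal R_{x-\delta})\subseteq\mathcal R_x
\end{equation}
for $R=R_{c,\delta}$. Thus $R$ and $I-R$ preserve $\Gamma$. By Lemma~\ref{lem:cone}, $\Gamma$ is a linear space closed under all left multiplications. It therefore consists of all the linear maps that vanish on a certain subspace $W\subseteq E^m$. Each fiber is the sum of $\Gamma$ and a compact set.

Fix $v\in W$. The set $Y(x)=\{Lv:L\in\mathcal R_x\}$ is compact and convex, and its support function $h(x,u)=\max_{y\in Y(x)}\ip uy$ is concave in $x$. The width $h(x,u)+h(x,-u)$ is concave and nonnegative on all of $E$, hence constant in $x$. So $h(x,u)$ is also convex in $x$, and therefore affine. This means that $\frac12(Y(x+\delta)+Y(x-\delta))=Y(x)$, and~\eqref{eq:fiber} becomes
$$
R\,Y(x)+(I-R)\,Y(x)\subseteq Y(x).
$$
Let $y$ maximize a nonzero linear form on $Y(x)$. The closed cone generated by $Y(x)-y$ is preserved by every $R$ and $I-R$, and it lies in a half-space. By Lemma~\ref{lem:cone}, it is $\{0\}$.

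So $Y(x)$ is a single point, which depends affinely on $x$. The zero circuit shows that $Y(x)=\{Ax\}$ for a matrix $A$, and the coordinate projections show that $v=AX$. Let $\pi=\pool_{1-\tau,\tau}(0,x)$. By~\eqref{eq:deriv},
$$
(1-\tau)H(\pi)A\pi=\tau H(x-\pi)A(x-\pi).
$$
Dividing by $\tau$ and letting $\tau\to0$, we get $Ag(x)=H(x)Ax$ from~\eqref{eq:small}. Hence $A\in\mathfrak g$.

We have shown that each $v\in W$ has the form $AX$ with $A\in\mathfrak g$, and that all members of $\mathcal R_x$ send it to $Ax$. A map $L$ as in the statement thus agrees on $W$ with a member of $\mathcal R_x$. Their difference lies in $\Gamma$, so $L\in\mathcal R_x$.
\proofend

A {\em circuit with constants} may use arbitrary constants in addition to $0$.

\medskip
\begin{lemma}\label{lem:approx}
If the noise is twisted, circuits with constants are dense in $C(\Omega,\R^k)$ for every compact $\Omega\subset(\R^k)^p$.
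\end{lemma}

\pf
Their closure $\mathcal F$ is closed under pooling and convex. It is also closed under adding a constant $\delta$, since $\phi+\delta$ is the limit of $(1-\tau)\phi+\tau(\delta/\tau)$. For $\phi\in\mathcal F$, let $\Gamma_\phi$ be the closed cone generated by $\mathcal F-\phi$. Take $\psi\in\mathcal F-\phi$ and $0<\tau<1$. With the weights of the triple gate, the pools of
$$
(\phi+\tau\psi,\ \phi\pm\delta)\quad\text{and}\quad(\phi,\ \phi+\tau\psi\pm\delta)
$$
are $\phi+\tau R_{c,\delta}\psi$ and $\phi+\tau(I-R_{c,\delta})\psi$, up to $O(\tau^2)$ uniformly on $\Omega$. By Lemma~\ref{lem:cone}, $\Gamma_\phi$ is a linear space preserved by all matrices.

The Bishop--Phelps theorem~\cite{BP} states that the support points of a closed convex subset of a real Banach space are dense in its boundary. If $\mathcal F$ were smaller than its closed linear span, some nonzero continuous functional on that span would thus attain its maximum over $\mathcal F$, at a point $\phi$. It would be nonpositive on the linear space $\Gamma_\phi$, hence zero there. It would then be constant on $\mathcal F$, and zero since $0\in\mathcal F$, a contradiction.

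So $\mathcal F=\Gamma_0$ is a linear space preserved by all matrices. By~\eqref{eq:small}, it is also closed under $\phi\mapsto g\circ\phi$. Fix orthogonal unit vectors $e,u$, and let $\varsigma(s)=\ip u{g(se)}$. Then $\mathcal F$ contains all the maps $\xi\mapsto\varsigma(\ip v\xi+c)\,e'$, for $v\in(\R^k)^p$, $c\in\R$, and $e'\in\R^k$. The function $\varsigma$ is Lipschitz, is not identically zero, and has $\varsigma(0)=\varsigma'(0)=0$, so it is not a polynomial. By~\cite{LLPS}, for any continuous nonpolynomial $\varsigma$, the functions $\varsigma(\ip v\xi+c)$ span a dense subspace of $C(\Omega,\R)$.
\proofend

\section{The Dynamics of False Beliefs}\label{sec:false}

A network has no constants other than the truth. We now manufacture the others as stable false beliefs.

A {\em design} consists of nodes $1,\ldots,\nu$, each with a probability vector $w_i$ on $\{0,\ldots,\nu\}$. Node $0$ always has the value $0$. The design defines a map $\Psi:E^\nu\to E^\nu$ by $\Psi_i(z)=\pool_{w_i}(z)$. Given a sequence $(z_s)$ in $E^\nu$, let $\hat z_{t,i}$ be the pool of the points $z_{s,j}$, for $s<t$ and $0\le j\le\nu$, with weights $w_{ij}/t$.

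\subsection{A Stable Memory}

\begin{lemma}\label{lem:memory}
Given finitely many points of $E$, there are a design, a vector $Z\in E^\nu$ that has these points among its coordinates, and a constant $C$ such that the following holds for all small $\rho>0$ and large $T$. If $z_s=Z$ for $s<T$ and $|z_s-\hat z_s|\le\rho^2$ for $T\le s\le t$, then $z_t$ lies within $C\rho$ of the orbit $\mathcal GZ$.
\end{lemma}

\pf
{\em Step 1: a self-correcting circuit.}
Choose $X$ as in Lemma~\ref{lem:escape}, with the given points among its coordinates. These coordinates span $E$, so $A\mapsto AX$ is injective. Let $\Pi$ be the orthogonal projection of $E^m$ onto $\mathfrak gX$. For $x\in E$, define $L_xv=Ax$, where $A\in\mathfrak g$ is given by $\Pi v=AX$. Then $L_x$ is continuous in $x$, $L_{X_i}$ is the $i$-th component of $\Pi$, and $(x,L_x)\in\mathcal R$ by Lemma~\ref{lem:jet}.

Fix $i$. Choose finitely many points $x$ close to $X_i$ such that the convex hull of the vectors $g(x-X_i)$ contains a neighborhood of $0$ in $E$. Approximate each pair $(x,L_x)$ by a circuit, closely enough to keep this property. Some pool of these circuits then takes exactly the value $X_i$ at $X$. By~\eqref{eq:deriv}, its derivative is a combination of theirs, with matrix coefficients that sum to $I$ and whose norms sum to at most $\beta/\alpha$. It is therefore as close to $L_{X_i}$ as we wish. We obtain an $m$-tuple $\Phi$ of circuits with
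$$
\Phi(X)=X,\qquad\|D\Phi(X)-\Pi\|<1.
$$
Since $\Phi$ fixes every point of $\mathcal GX$, its derivative is the identity on $\mathfrak gX$. The map induced on the quotient by $\mathfrak gX$ has norm less than $1$.

{\em Step 2: closing the loop.}
By inserting gates with a single input, arrange $\Phi$ in layers $1,\ldots,\ell$, each reading only the previous layer and the constant $0$. Identify the inputs with the $m$ outputs, which form the last layer. This is a design, and the values of the gates at $X$ form a fixed point $Z$ of $\Psi$. The matrix $M=D\Psi(Z)$ is block cyclic, so
$$
\det(I-\zeta M)=\det(I-\zeta^\ell D\Phi(X)).
$$
Hence its eigenvalues lie in the closed unit disk, and $1$ has algebraic multiplicity $\dim\mathfrak g$. Also, $M$ is the identity on $\mathfrak gZ$, which has that dimension. So $\mathfrak gZ$ has an $M$-invariant complement on which all eigenvalues of $M-I$ have negative real part. By Lyapunov's theorem, there is an inner product $\ip\cdot\cdot_*$ that makes the two subspaces orthogonal and satisfies $\ip{(M-I)v}v_*\le-c|v|_*^2$ on the complement, for some $c>0$.

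Put $\Delta(z)=\min_{S\in\mathcal G}|Sz-Z|_*$, which is comparable to the distance from $z$ to $\mathcal GZ$. Let $v=Sz-Z$ attain the minimum. Then $\ip v{AZ+Av}_*=0$ for all $A\in\mathfrak g$, so the component of $v$ in $\mathfrak gZ$ is $O(|v|^2)$. If $\Delta(z)$ is small, it follows that $\ip{(M-I)v}v_*\le-\frac34c|v|_*^2$. For small $h>0$, therefore,
\begin{equation}\label{eq:contract}
|v+h(M-I)v|_*\le(1-ch/2)\,\Delta(z).
\end{equation}

{\em Step 3: pooling the past.}
As $\Psi$ is Lipschitz and fixes $\mathcal GZ$ pointwise, we have $|\Psi(z)-z|\le C_1\Delta(z)$ for some $C_1$. We prove by induction that $\Delta(\bar z_s)\le\rho$ and $|z_s-\bar z_s|\le(C_1+1)\rho$, which implies the lemma. Suppose that the first bound holds for $s\le t$ and the second for $s<t$, as is the case when $t=T$. By Taylor's formula and~\eqref{eq:slow}, uniformly in $x$,
$$
\frac1t\sum_{s<t}g(z_{s,j}-x)=g(\bar z_{t,j}-x)+O(\rho^2).
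$$
By~\eqref{eq:residual}, then, $z_t=\Psi(\bar z_t)+O(\rho^2)$. For small $\rho$, this gives the second bound at time $t$. Let $v=S\bar z_t-Z$ attain $\Delta(\bar z_t)$. Since $\Psi$ commutes with $S$,~\eqref{eq:cesaro} gives
$$
S\bar z_{t+1}-Z=v+\frac{(M-I)v+O(\rho^2)}{t+1}.
$$
By~\eqref{eq:contract}, $\Delta(\bar z_{t+1})\le\rho-(c\rho/2-O(\rho^2))/(t+1)\le\rho$.
\proofend

\subsection{From Designs to Networks}

\begin{lemma}\label{lem:realize}
Given a design, a vector $Z\in E^\nu$, and $B,\sigma>0$, there is a fixed network, in which every agent listens to the truth, with the following property. For any Gaussian priors and all large $T$, with positive probability there is a sequence $(z_s)$ in $E^\nu$ such that $z_s=Z$ for $s<T$ and
$$
|z_t-\hat z_t|\le\sigma,\qquad|(x_{t,1},\ldots,x_{t,\nu})-z_t|\le\sigma
$$
for every $t\ge T$ for which $\max_{s<t}|z_s|\le B$.
\end{lemma}

\pf
Represent each node $j=0,\ldots,\nu$ by a class of $Q$ agents. The members of class $0$ listen only to the truth. A member of class $i>0$ listens to the truth and, for each $j$, to the first $\lfloor Qw_{ij}\rfloor$ members of class $j$, omitting herself. The first member of class $i>0$ is named agent $i$.

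Prime the system until time $T$, with class $j$ at $Z_j$ and class $0$ at the origin. Let $z_{s,i}$ be the orthogonal projection of $y_{s,i}$ onto $E$. We work on the event $\mathcal E_T$, which has positive probability for large $T$. The parameters are chosen in this order: $\sigma'\le1$ small, $Q$ large (which fixes $q$ and $\omega$), $b$ small, and $T$ large. The constants in $O(\cdot)$ below do not depend on them.

Let $u$ range over the basis of common eigenvectors of $E^\perp$. We prove by induction that every member $\iota$ of each class $j$ satisfies
\begin{equation}\label{eq:class}
|y_{s,\iota}-z_{s,j}|\le\sigma',\qquad|\ip u{y_{s,\iota}}|\le b(s+1)^{-\omega}.
\end{equation}
This is clear for $s<T$. Suppose that it holds, along with $|z_s|\le B$, for all $s<t$, where $t\ge T$. Then the pools $\hat x_{t,\iota}$ are bounded, so $|x_{t,\iota}-\hat x_{t,\iota}|=O(t^{-1/4})$.

Write $x^\perp$ for the component of $x$ in $E^\perp$. Expanding $g$ around $x-x^\perp$ gives
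$$
\ip u{g(x)}=\lambda\ip ux+O(|x^\perp|^2)
$$
for some $\lambda\in[\alpha,\beta]$. Comparing $\hat x_{t,\iota}$ with the pool of the projected points, we get $|\hat x_{t,\iota}^\perp|=O(b(t+1)^{-\omega})$ from~\eqref{eq:lip} and Lemma~\ref{lem:average}. We insert the expansion in the equation of the pool and use Lemma~\ref{lem:average} again:
$$
|\ip u{\hat x_{t,\iota}}|\le\bigl(1-q/2+O(b)\bigr)\,b(t+1)^{-\omega}.
$$
As $\omega<1/4$, the second bound in~\eqref{eq:class} follows at time $t$.

In class $0$, we have $\hat x_{t,\iota}=0$. In any other class, the neighborhoods of two members differ by at most two agents, so their pools differ by $O(1/Q)$. Hence $|x_{t,\iota}-z_{t,j}|=O(1/Q+b+T^{-1/4})\le\sigma'$, which completes the induction. Finally, agent $i$ receives a fraction $w_{ij}+O(1/Q)$ of her signals from class $j$. So $|\hat x_{t,i}-\hat z_{t,i}|=O(\sigma'+1/Q)$, and both inequalities of the lemma follow.

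It remains to remove the priming. The modes are functions of the announcements $a_{s,j}$, so the event just described is determined by them. With or without priming, the first $T$ rounds of announcements have an everywhere positive joint density, and the conditional law of the later rounds is the same. The two laws thus have the same null sets.
\proofend

\noindent{\em Proof of Theorem~\ref{thm:criterion}(ii).}
Apply Lemma~\ref{lem:memory} so that $|Z_1|=r+1$. Then apply Lemma~\ref{lem:realize} with $B=|Z|+1$ and $\sigma=\rho^2$, where $\rho$ is small and $C\rho+\rho^2\le1$. Recall that $\mathcal G$ preserves norms. By induction on $t$, the vector $z_t$ stays within $C\rho$ of $\mathcal GZ$, and so has norm at most $B$. Hence $|x_{t,1}|\ge r$ for all $t\ge T$.
\proofend

The proof of Lemma~\ref{lem:realize} is unaffected if we enlarge class $1$, so the agents who share this error can make up any fraction of the population less than one. It also shows that, after a long enough priming, the error persists forever with probability close to one.

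\subsection{Following a Vector Field}

\noindent{\em Proof of Theorem~\ref{thm:universal}.}
Here $E=\R^k$ and $\mathcal G=\{I\}$. We may assume that $\eta$ is so small that $\ip{F(\xi)+e}\xi<0$ on the boundary of $\Omega$ whenever $|e|\le\eta$. By Lemma~\ref{lem:approx}, we can approximate the $p$ maps $\xi\mapsto\xi_i+g^{-1}(F_i(\xi))$ by circuits with constants $\Phi_i$, so closely that the field
$$
\tilde F_i(\xi):=g(\Phi_i(\xi)-\xi_i)
$$
satisfies $|\tilde F-F|\le\eta/2$ on $\Omega$.

Our design has three kinds of nodes. The {\em memory nodes} form the design of Lemma~\ref{lem:memory} for the constants used by these circuits. The {\em gate nodes} are the gates of the circuits. They read their constants from the memory and their inputs from the {\em state nodes} $1,\ldots,p$. State node $i$ puts weight $1-\tau$ on itself and weight $\tau$ on the output node $o(i)$ of $\Phi_i$.

Each node $j$ has an intended value $\phi_j(\xi)$: its constant, the function computed by its gate, or $\xi_j$, respectively. These functions are Lipschitz and independent of $\tau$. Write $\phi=(\phi_j)$. We apply Lemma~\ref{lem:realize} with $Z=\phi(\xi^*)$, $B=1+\max_\Omega|\phi|$, and $\sigma=\tau^2$. Let $\zeta_s=(z_{s,1},\ldots,z_{s,p})$ and $\xi_s=\bar\zeta_s$, and put $C_2=1+\max_\Omega|\tilde F|$.

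Suppose that $\xi_s\in\Omega$ for $s\le t$, and that
\begin{equation}\label{eq:hyp}
|\zeta_s-\xi_s|\le C_2\tau,\qquad|z_s|\le B\qquad(s<t).
\end{equation}
This holds for $t=T$. We extend it by one step, with constants in $O(\cdot)$ that do not depend on $t$, $T$, or $\tau$.

We claim that $|z_{s,j}-\phi_j(\xi_s)|=O(\tau)$ for all $s\le t$ and all memory and gate nodes $j$. For the memory, this is Lemma~\ref{lem:memory} with $\rho=\tau$. For the gates, it is exact when $s<T$, and otherwise we use induction on the depth. By that induction,~\eqref{eq:hyp}, and~\eqref{eq:slow}, each node $j'$ read by $j$ satisfies
\begin{equation}\label{eq:lag}
\frac1s\sum_{s'<s}|z_{s',j'}-\phi_{j'}(\xi_s)|=O(\tau).
\end{equation}
The claim for $j$ then follows from~\eqref{eq:lip}. In turn,~\eqref{eq:lag} holds for the output nodes as well.

Now fix a state node $i$ and let $x=\xi_{t,i}+\tau\tilde F_i(\xi_t)$. Since $g(y)=y+O(|y|^2)$, the bounds~\eqref{eq:slow} and~\eqref{eq:lag} give
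\begin{align*}
\frac1t\sum_{s<t}g(z_{s,i}-x)&=-\tau\tilde F_i(\xi_t)+O(\tau^2),\\
\frac1t\sum_{s<t}g(z_{s,o(i)}-x)&=\tilde F_i(\xi_t)+O(\tau).
\end{align*}
With weights $1-\tau$ and $\tau$, these add up to $O(\tau^2)$. By~\eqref{eq:residual},
$$
\zeta_t=\xi_t+\tau\tilde F(\xi_t)+O(\tau^2).
$$
For small $\tau$, this and the claim extend~\eqref{eq:hyp} to $s=t$. By~\eqref{eq:cesaro}, we also obtain both lines of~\eqref{eq:euler} at time $t$. Finally, $\ip{F(\xi)+e}\xi$ is negative and bounded away from zero near the boundary of $\Omega$, for $|e|\le\eta$, and the step size is at most $\tau$. So $\xi_{t+1}\in\Omega$ when $\tau$ is small, and the induction is complete.
\proofend

\section{Twisted Noise Is Generic}\label{sec:generic}

A linear change of coordinates $S$ replaces $g$ by $S^{-T}gS^{-1}$. This does not affect twistedness, so we now drop the normalization $H(0)=I$. The noise is twisted exactly when, for all unit vectors $e$ and $u$, the function $s\mapsto\ip u{g(se)}$ is not identically zero.

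\medskip
\noindent{\em Proof of Theorem~\ref{thm:generic}.}
If the noise is twisted, compactness gives $s_0,c>0$ such that $\max_{|s|\le s_0}|\ip u{g(se)}|\ge c$ for all unit $e,u$. By dominated convergence, $g$ depends continuously on $V$, uniformly on bounded sets. This proves openness.

For density, fix an admissible $V$. The maps $\nabla V(rx)/r$ vanish at $0$ and are $\beta$-Lipschitz. Along some sequence $r\to\infty$, they converge locally uniformly to a Lipschitz map $h$. Let $\chi$ be a smooth function supported in $[-1,1]$ and equal to $1$ near $0$. For symmetric matrices $C_1,\ldots,C_{2k-1}$, put
$$
\psi(x)=\frac12\sum_{l=1}^{2k-1}\chi(|x|-3l)\,\ip x{C_lx}.
$$
For unit $e$, we have $\nabla\psi(3le)=3lC_le$. Call the tuple $(C_l)$ {\em bad} if there are unit vectors $e,u$ such that
$$
\ip u{h(3le)+3lC_le}=0\qquad(1\le l\le2k-1).
$$
The pairs $(e,u)$ can be covered by $O(\rho^{-(2k-2)})$ balls of radius $\rho$. Within a bounded set of tuples, being bad for a pair in a given ball confines each $C_l$ to a slab of width $O(\rho)$. The bad tuples in that set thus have measure $O(\rho^{-(2k-2)}\rho^{2k-1})=O(\rho)$, hence measure zero.

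Pick an arbitrarily small tuple that is not bad, and let $V_r(x)=V(x)+r^2\psi(x/r)$. This potential is admissible, and its distance from $V$ is $\sup\|\nabla^2\psi\|$. Its mean score $g_r$ differs from $\nabla V_r$ by a bound independent of $r$, because in general $|g-\nabla V|\le\beta\,\E|\eps|\le\beta\sqrt{k/\alpha}$. So $g_r(rx)/r\to h(x)+\nabla\psi(x)$ locally uniformly. By compactness, for large $r$ in the sequence, $\max_l|\ip u{g_r(3lre)}|>0$ for all unit $e,u$. Hence $V_r$ is twisted.
\proofend

We close with an explicit example in the plane. For small $c>0$, let
$$
V(z)=\tfrac12|z|^2+c\cos z_1+c\log\cosh(z_1+z_2).
$$
Writing $\eps^1,\eps^2$ for the coordinates of the noise, we have
$$
g(x)=x-c\,b\sin x_1\,(1,0)+c\,\varphi(x_1+x_2)\,(1,1),
$$
where $b=\E\cos\eps^1>0$ and $\varphi(s)=\E\tanh(s+\eps^1+\eps^2)$. Suppose that $\ip u{g(se)}=0$ for all $s$. The linear term forces $u\perp e$, and then
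$$
b\,u_1\sin(se_1)=(u_1+u_2)\,\varphi(s(e_1+e_2)).
$$
The right side converges as $s\to\infty$, so $u_1e_1=0$. Then $e$ and $u$ lie on the coordinate axes, the left side is zero, and the right side tends to $\pm1$, a contradiction. The noise is therefore twisted. At $c=0$, every network that satisfies the truth-hearing assumption learns the truth. For every sufficiently small $c>0$, the model is universal.

\bigskip

\end{document}
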